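# How Many Species Does Efficient Maximum Likelihood Estimation Need at Chemical Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalkrishnan's scheme turns a log-linear model into a reaction system whose equilibrium is the maximum likelihood distribution. With finitely many molecules the equilibrium fluctuates, and at one molecule per observation a snapshot is asymptotically no more accurate than the raw data. We determine how far auxiliary species can repair this. We consider complex balanced systems that are loaded linearly and read linearly from one stationary snapshot, in the limit of many observations. Fix an unsaturated model whose design matrix has distinct columns, a compact subset of the model with nonempty interior, and a budget of $M>1$ molecules per observation. With $s$ species, the least worst-case excess over the Cramér–Rao bound is $2^{-\Theta(s)}$. The lower bound holds for all consistent schemes, whatever their stoichiometry and rates. The upper bound is attained by detailed balanced systems, of unrestricted molecularity, whose equilibrium output is exactly the maximum likelihood distribution.

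## 1 Introduction

A cell that makes inferences about its environment has finitely many observations, and finitely many molecules with which to process them. The cost of the first shortage is the Cramér–Rao bound, which maximum likelihood attains asymptotically. We ask about the cost of the second, when the processing is done by relaxation to equilibrium.

Gopalkrishnan [5] showed that reversible reactions can compute maximum likelihood distributions of log-linear models. That scheme, and its extension by Henriksson, Améndola, Rodriguez and Yu [9], are analyzed in terms of concentrations. But when the number of molecules is proportional to the number $N$ of observations, chemical noise and sampling noise are both of order $N^{-1/2}$, and both count toward the error.

**The problem:** Take the running example of [5],
$$A=\begin{pmatrix}2&1&0\\0&1&2\end{pmatrix},\qquad X_1+X_3\rightleftharpoons 2X_2,$$
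with equal rate constants. Draw $N$ observations from a distribution in the model, and add one molecule of $X_j$ for each occurrence of outcome $j$. At stationarity the counts have law proportional to $1/(X_1!X_2!X_3!)$ on the tables with the observed sufficient statistic. This is also the conditional law of the data given that statistic [4]. So the output has exactly the same law as the input. The reaction removes the sampling noise transverse to the model and replaces it with an equal amount of its own.

Supplying $M$ molecules per observation divides the chemical noise by $M$. Coming within $\delta$ of the Cramér–Rao bound then takes order $1/\delta$ molecules per observation. Can a better equilibrium chemistry avoid this cost?

**Our contribution:** We allow arbitrary auxiliary species, a linear encoding of the data, and a linear readout of one stationary snapshot. The model is unsaturated, with distinct columns. Error is measured as $N\to\infty$ for a fixed network, in the worst case over a compact subset of the model with nonempty interior. Constants depend on the model and on this subset.

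- In Theorem 5 we show that every consistent complex balanced scheme with $s$ species and at most $M$ molecules per observation exceeds the Cramér–Rao bound by at least $2^{-O(s)}/(1+M)$. So no finite network of this kind is efficient. Among networks with a bounded number of species, copying the data is optimal up to a constant factor.

- In Theorem 7 we construct detailed balanced schemes with $O(m)$ species and reactions, at most $1+2^{-m}$ molecules per observation, and excess at most $2^{-m}$. As in [5], the output species have exactly the maximum likelihood distribution as their equilibrium, for all positive data. The stoichiometric coefficients and rate constants may be very large.

- Thus, for any fixed $M>1$, excess $\delta$ requires $\Theta(\log(1/\delta))$ species (Corollary 8).

Both bounds come from one fact: a quiet equilibrium behaves like a piecewise linear function, and $s$ species provide exponentially many pieces. The main difficulty in the construction is to be nearly piecewise linear and still exact, since any fixed bias dominates the error as $N\to\infty$.

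## 2 Statistical efficiency in toric models

Let $A$ be an integer matrix with $n$ columns, all with the same nonzero sum. **Throughout, the columns are distinct and $\ker A\neq0$.** Let $\Delta\subset\mathbb R^n$ be the probability simplex. The **toric model** is
$$\mathcal M=\{p\in\operatorname{ri}\Delta:\ \log p\in\operatorname{row}A\}.$$
For $u\in\operatorname{ri}\Delta$, let $\hat p(u)$ be the maximum likelihood distribution. By Birch's theorem [5, Theorem 1], it is the unique maximizer of Shannon entropy on $\{p\in\Delta:Ap=Au\}$, and the unique point of $\mathcal M$ in that polytope.

For a positive vector $x$, put $\|\xi\|_x^2=\sum_i\xi_i^2/x_i$. For a subspace $V$, let $\Pi_{V,x}$ be the covariance of the Gaussian on $V$ with density proportional to $\exp(-\|\xi\|_x^2/2)$. Least-squares duality gives
$$\rho^T\Pi_{V,x}\,\rho=\max_{\xi\in V,\ \|\xi\|_x\le1}(\rho\cdot\xi)^2=\min_{w\in V^\perp}\sum_i x_i(\rho_i-w_i)^2. \tag{1}$$

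Let $U$ be the empirical distribution of $N$ independent observations from $p\in\mathcal M$. Then $\sqrt N(U-p)$ is asymptotically Gaussian with covariance $\operatorname{diag}(p)-pp^T=\Pi_{\mathbf 1^\perp,p}$. The space $\mathbf 1^\perp$ is the $\|\cdot\|_p$-orthogonal sum of the tangent space $T_p\mathcal M$ and $\ker A$. So this covariance equals
$$\Sigma_{CR}+\Sigma_0,\qquad \Sigma_{CR}=\Pi_{T_p\mathcal M,p},\quad \Sigma_0=\Pi_{\ker A,p}. \tag{2}$$
The first summand is the Cramér–Rao bound. The second is what maximum likelihood removes.

## 3 Reaction Networks

### 3.1 Brief review of equilibrium fluctuations

Consider a mass-action system with $s$ species and stoichiometric subspace $H$, complex balanced at $\alpha\in\mathbb R^s_{>0}$. We use two standard results.

- The network is weakly reversible. Every translate of $H$ that meets the positive orthant contains exactly one positive equilibrium $x$. It is characterized by $\log(x/\alpha)\in H^\perp$, and it minimizes $g(x)=\sum_i x_i(\log(x_i/\alpha_i)-1)$ on the nonnegative part of that translate [10]. By the implicit function theorem it depends smoothly on the translate.
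- Under stochastic mass action in volume $N$, the stationary law on each communicating class is proportional to $\prod_i(N\alpha_i)^{X_i}/X_i!$ [1].

A **siphon** is a set of species such that every reaction with a product in the set also has a reactant in it.

**Definition (Scheme).** A **scheme** consists of a complex balanced system, an encoding $L\in\mathbb R_{\ge0}^{s\times n}$, and a readout $R\in\mathbb R^{n\times s}$. We require that every species can be produced: the set of zero rows of $L$ contains no nonempty siphon.

For positive $u$, the class $Lu+H$ then meets the positive orthant. Let $x(u)$ be its positive equilibrium. The **output**, **noise**, and **molecules per observation** are
$$\Phi(u)=Rx(u),\qquad \Gamma(u)=R\,\Pi_{H,x(u)}R^T,\qquad M(u)=\sum_i x_i(u).$$
The scheme is **consistent** if $\Phi(p)=p$ for all $p\in\mathcal M$. Its **excess risk** at $p\in\mathcal M$ is
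$$\mathcal E(p)=\operatorname{tr}\big(\Phi'(p)\Sigma_0\Phi'(p)^T+\Gamma(p)\big).$$

The next proposition justifies the name. It is a form of the classical limit theorem for conditioned Poisson variables [8], and we include the proof for our setting.

**Proposition 1.** *Start a consistent scheme in volume $N$ from the counts $\lfloor NLU\rfloor$, where $U$ comes from $p\in\mathcal M$. Draw $X$ from the stationary law on the communicating class of this state. Then $\sqrt N(RX/N-p)$ converges in law to a centered Gaussian with covariance*
$$\Sigma_{CR}+\Phi'(p)\Sigma_0\Phi'(p)^T+\Gamma(p).$$

*Proof.* Condition on the data, with $U\to p$. Let $\mathcal L$ be the lattice generated by the reaction vectors.

There is a constant $C$ such that two states communicate whenever their difference is in $\mathcal L$ and all their counts exceed $C$. To see this, follow the segment between them, at bounded distance, by bounded lattice steps. By weak reversibility each step is a sum of reaction vectors, and these reactions can fire when all counts are large. By the siphon condition, for large $N$ the initial state can reach a state with all counts of order $N$. So its class contains every point of its $\mathcal L$-coset whose counts exceed $C$.

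Let $x^N=x(U)+O(1/N)$ be the equilibrium in $\lfloor NLU\rfloor/N+H$. Since $\log(x^N/\alpha)\in H^\perp$, the stationary law is a product of Poisson laws with means $Nx^N_i$, restricted to the class. Write $X=Nx^N+\sqrt N\xi$, so that $\xi\in H$.

By Stirling's formula the suitably normalized weights converge locally uniformly to $\exp(-\|\xi\|_{x(p)}^2/2)$, and they are dominated by a multiple of $e^{-c|\xi|}$ for some $c>0$. Taking Riemann sums, $\xi$ converges to the Gaussian with covariance $\Pi_{H,x(p)}$. This limit does not depend on the data, so $\xi$ is asymptotically independent of $\sqrt N(U-p)$. Now apply the delta method and (2), noting that consistency makes $\Phi'(p)$ the identity on $T_p\mathcal M$. ∎

The raw data have $\mathcal E=\operatorname{tr}\Sigma_0$. The scheme of [5] has $L=R=I$, $H=\ker A$ and $\Phi=\hat p$. So it too has $\mathcal E=\operatorname{tr}\Sigma_0$, for every choice of basis.

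### 3.2 Exact arithmetic at equilibrium

We will specify schemes by their free energies. An **entropy program** has variables $z$, rational affine equations in $(u,z)$, and rational affine forms $x_1(u,z),\dots,x_s(u,z)$. For each $u$, these forms must determine $z$ among the solutions of the equations. The program minimizes
$$\sum_i x_i\log x_i+(\text{a linear function of }z)$$
subject to the equations and to $x\ge0$.

**Lemma 2.** *Suppose that for every $u\in\operatorname{ri}\Delta$ the program has a minimizer with $x>0$. Then this $x$ is the equilibrium $x(u)$ of a detailed balanced scheme with rational $L$ and at most $s+1$ reversible reactions. The nonnegative part of $Lu+H$ is the set of feasible $x$.*

*Proof.* Let $H$ be the common direction space of the affine spaces $\{x(u,z): z\text{ solves the equations}\}$. The set of $u$ admitting a feasible point is a polyhedron containing $\operatorname{ri}\Delta$, so it contains every vertex $e_j$. Choose a rational feasible $z_j$ for $e_j$, and put $Le_j=x(e_j,z_j)$. Then $Lu=x(u,\sum_j u_jz_j)$ is feasible for $u$.

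Since $x$ determines $z$, we can choose $\alpha$ so that the objective differs from $g(x)$ by a function of $u$. For each $v$ in an integer basis of $H$, with positive and negative parts $v^\pm$, take the reaction $v^-\rightleftharpoons v^+$ with forward rate $\alpha^{v^+}$ and backward rate $\alpha^{v^-}$. These reactions are detailed balanced at $\alpha$.

Finally, if $L$ has a zero row, pick a rational $u_0\in\operatorname{ri}\Delta$ and a positive rational $x'\in Lu_0+H$. Add the reaction for an integer vector $v$ that is a positive multiple of $x'-Lu_0$. It produces every initially absent species from species that are present, which gives the siphon condition. ∎

Reading a quantity at equilibrium exerts a force on it, so exact computations do not compose automatically. We use two kinds of circuit. The first will be allowed to yield to such forces. In the second they will cancel.

**Definition (Rectifier circuit).** A rectifier circuit has **units** $r_1,r_2,\dots$ and rational affine forms $f_i(u,r_1,\dots,r_{i-1})$. Its **nominal value** $r^*(u)$ is defined by $r_i=\max(0,f_i)$. For arbitrary $r$, put
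$$r_i^+=r_i,\qquad r_i^-=r_i-f_i.$$
Thus $f_i=r_i^+-r_i^-$ always, and $r_i^+r_i^-=0$ at nominal values. Fix a rational $T$ larger than all nominal values of the $r_i^\pm$ on $\Delta$. The forms $r_i^\pm/T$ are the **sources**. We call $r$ **admissible** for $u$ if all sources lie in $(0,1)$.

Admissible points exist: add a small positive constant at each step of the recursion.

**Definition (Gate circuit).** The inputs of a gate circuit are the sources and $p_1,\dots,p_n$, all at depth $0$. A **gate** takes earlier values $v_1,\dots,v_d$, with repetition allowed. It has a rational table $c:\{0,1\}^d\to[0,1]$ that is neither identically $0$ nor identically $1$. Its value is
$$v=\sum_\sigma c(\sigma)\prod_i v_i^{\sigma_i}(1-v_i)^{1-\sigma_i}.$$

Products are gates. So is every rational polynomial that maps the closed unit cube into $(0,1)$, because its Bernstein coefficients converge uniformly to its values under degree elevation.

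**Theorem 3 (Exact realization).** *Fix a rectifier circuit and a gate circuit over it of depth $D$. Let $W$ be four times the sum of the gate arities. Suppose there are units $q_1,\dots,q_n$ and rational numbers $c_{jv}$ such that*
$$p_j=q_j+\sum_{\text{gates }v}c_{jv}\,v\qquad(j=1,\dots,n) \tag{3}$$
*whenever $u\in\operatorname{ri}\Delta$, $p=\hat p(u)$, and $r$ is admissible. Then for all rational $\varepsilon,\eta>0$ there is a detailed balanced scheme with rational $L$ such that:*

1. *$R$ reads off $n$ species $X_1,\dots,X_n$. On $\operatorname{ri}\Delta$ we have $\Phi=\hat p$ and $M\le1+(n+2)\varepsilon$.*
2. *The numbers of species and reactions are at most a constant times the number of units and gates. The constant depends only on $n$ and the largest arity.*
3. *For each $u\in\operatorname{ri}\Delta$ there is an admissible $r$ with $|r-r^*(u)|_\infty\le\eta$ such that, with the gates evaluated at $(\hat p(u),r)$,*
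$$\Gamma_{jj}(u)^{1/2}\le(2W^D/\varepsilon)^{1/2}\sum_v|c_{jv}|\sqrt v.$$

*Proof.* **The program.** Call each gate and each $p_j$ a *node*. A gate of arity $d$ receives a variable law $\pi$ on $\{0,1\}^d$. The node $p_j$ receives the law $\pi=p$ on $\{1,\dots,n\}$, and its table $c$ is the indicator of $j$. In both cases the node is represented by the linear form $v=\sum_\sigma c(\sigma)\pi(\sigma)$.

Write $c_1=c$ and $c_0=1-c$. Each node also receives variables $Y(o,\sigma,\sigma')$, for those triples with $o\in\{0,1\}$ and $c_o(\sigma)c_o(\sigma')>0$. The variables of the program are $r$, $p$, and all the $\pi$ and $Y$. The equations say that:

- $Ap=Au$;
- for each gate, $\pi$ has total mass $1$, and its $i$th coordinate has mean equal to the form representing the $i$th input;
- for each node, both the $(o,\sigma)$ and the $(o,\sigma')$ marginals of $Y$ are the law $\tilde\pi(o,\sigma)=c_o(\sigma)\pi(\sigma)$.

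Give a node of depth $d$ the weight $\omega_v=\varepsilon W^{-d}$. The *load* $\ell$ of a node or source is the total weight of the gates that read it, counted with multiplicity. By the choice of $W$, every node has $\ell_v\le\omega_v/4$. Let $\varepsilon'$ be $\varepsilon$ divided by the number of sources. The species have the following concentrations:

- $p_j$, for the species $X_j$;
- $\frac{\omega_v}2Y(o,\sigma,\sigma')$, $(\frac{\omega_v}2-\ell_v)v$ and $(\frac{\omega_v}2-\ell_v)(1-v)$, for each node $v$;
- $\varepsilon'\varphi$ and $\varepsilon'(1-\varphi)$, for each source $\varphi$.

These forms determine all the variables. Their number satisfies (2) of the theorem. Their sum is at most $1+(n+2)\varepsilon$, since the gate weights add up to at most $\varepsilon$.

**The objective.** Write $\mathsf H$ for Shannon entropy and $h$ for binary entropy. Let $I_v\ge0$ be the mutual information of $\sigma$ and $\sigma'$ given $o$, under $Y$. Then
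$$\mathsf H(Y)=2\mathsf H(\tilde\pi)-h(v)-I_v,$$
and $\mathsf H(\tilde\pi)-\mathsf H(\pi)$ is linear in $\pi$. Up to affine terms, the species of node $v$ therefore contribute $-\omega_v\mathsf H(\pi)+\ell_vh(v)+\frac{\omega_v}2I_v$ to $\sum x_i\log x_i$.

Distribute $\ell_vh(v)$ among the gates that read $v$. Choose the linear part of the objective to cancel the linear terms just mentioned, and to add a linear function $\Lambda(r)$ specified below. Up to a constant, the objective becomes
$$-(1+n\varepsilon)\mathsf H(p)+\sum_{\text{nodes}}\frac{\omega_v}2I_v+\sum_{\text{gates}}\omega_v\Big[\sum_i h(v_i)-\mathsf H(\pi)\Big]+\Psi(r), \tag{4}$$
where $\Psi(r)=\Lambda(r)-\sum_\varphi(\varepsilon'+\ell_\varphi)h(\varphi)$.

The two middle sums are nonnegative. Given $(p,r)$, they vanish exactly when every gate has the product law and every $Y$ is conditionally independent. The forms $v$ then take the values of the gate circuit. So the minimizer has $p=\hat p(u)$, exact gate values, and $r$ minimizing $\Psi$. This $r$ is admissible, because admissible points exist and $h$ has infinite slope at $0$ and $1$. All species are therefore positive at the minimizer.

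**Holding $r$ near its nominal value.** Let $r$ be feasible and put $d_i=r_i-r_i^*(u)$. Since $r_i\ge\max(0,f_i)$, there is a constant $C$, depending only on the circuit, with $d_i\ge-C\sum_{k<i}|d_k|$. Hence
$$|d_i|\le d_i+2C\sum_{k<i}|d_k|.$$
Multiply by $\tau^i$ and sum. For small $\tau>0$ this gives $\sum_i\tau^id_i\ge\frac12\sum_i\tau^i|d_i|$. Take $\Lambda(r)=\beta\sum_i\tau^ir_i$. The entropy terms of $\Psi$ are bounded uniformly in $u$, so for large $\beta$ its minimizer is within $\eta$ of $r^*(u)$ for every $u$.

**The noise.** Fix $u$, and let $x$ be the concentrations at the minimizer. Let $H$ be the direction space of the program, and let $H_0\subseteq H$ consist of the directions that fix $r$. Write $y_j$ for the right side of (3), regarded as a linear form in the variables.

For each admissible $r$, let $x[r]$ be the minimizer with $r$ held fixed. Let $H_1$ be the tangent space at $x$ to this smooth family. Then $H=H_0\oplus H_1$. Differentiating the stationarity condition $\log(x[r]/\alpha)\perp H_0$ shows that this sum is $\|\cdot\|_x$-orthogonal.

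By (3), $y_j$ is constant along the family, so $dy_j=0$ on $H_1$. On $H_0$ we have $dy_j=\sum_vc_{jv}\,dv$. The species $\frac{\omega_v}2Y(1,\sigma,\sigma')$ have total concentration $\omega_vv/2$, so Cauchy–Schwarz gives $|dv(\xi)|\le(2v/\omega_v)^{1/2}\|\xi\|_x$. Thus
$$|dy_j(\xi)|\le(2W^D/\varepsilon)^{1/2}\sum_v|c_{jv}|\sqrt v\;\|\xi\|_x\qquad(\xi\in H). \tag{5}$$

Now add the equations $p_j=y_j$ to the program. The minimizer already satisfies them, so it does not move. The direction space shrinks to a subspace of $H$ on which $dp_j=dy_j$. Apply Lemma 2 to this final program. The noise bound follows from (1) and (5). ∎

## 4 Main Result

We begin with the lower bound. A consistent scheme can have small excess risk only near one of a limited number of hyperplanes.

**Lemma 4.** *For every consistent scheme with $s$ species there are $2^s$ linear hyperplanes in $\mathbb R^n$ with the following property. If $p\in\mathcal M$ is at Euclidean distance $d>0$ from their union, then*
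$$\mathcal E(p)\ge\Big(\frac1{\min_jp_j}+\frac{M(p)}{d^2}\Big)^{-1}.$$

*Proof.* Fix a unit vector $b\in\ker A$, and put $\rho=R^Tb$. Define a subspace of $\mathbb R^{s+1}$ and a linear map on it by
$$V=\{(t\rho-w,\,t):t\in\mathbb R,\ w\in H^\perp\},\qquad\gamma(t\rho-w,\,t)=tb-L^Tw.$$
For $p\in\mathcal M$ we have $Rx(p)=p$ and $x(p)-Lp\in H$. Hence
$$\gamma(z,t)\cdot p=z\cdot x(p)\qquad\text{for all }(z,t)\in V. \tag{6}$$

A nonzero vector of $V$ is *elementary* if its support is minimal. Such a vector is determined up to scale by its support. These supports form an antichain in a set of size $s+1$, so there are at most $2^s$ of them. Take the hyperplanes $\gamma(e)^\perp$, for elementary $e$ with $\gamma(e)\ne0$, and add arbitrary ones to make $2^s$. Every elementary $e$ then satisfies $|\gamma(e)\cdot p|\ge d\,|\gamma(e)|$.

Put $x=x(p)$. Let $w$ attain the minimum in (1) for the subspace $H$, and let $z=\rho-w$. Then $\sum_ix_iz_i^2=b^T\Gamma b$, and the normal equations give $\operatorname{diag}(x)z\in H$.

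Every vector of a subspace is a sum of elementary vectors whose nonzero coordinates have the same signs as its own [14]. Write $(z,1)=\sum_a(z^a,t^a)$ in this way. By (6) and Cauchy–Schwarz,
$$d\,|\gamma(z,1)|\le\sum_a|z^a\cdot x|\le\sum_i|z_i|x_i\le\big(M(p)\,b^T\Gamma b\big)^{1/2}. \tag{7}$$

Let $\dot x$ be the derivative of $x(u)$ at $p$ in the direction $b$, and put $\kappa=b\cdot\Phi'(p)b=\rho\cdot\dot x$. Differentiating the equilibrium conditions gives $\dot x/x\in H^\perp$ and $\dot x-Lb\in H$. The first implies $z\cdot\dot x=0$, and the second then implies $\kappa=w\cdot Lb$. So $\gamma(z,1)\cdot b=1-\kappa$, and (7) yields
$$b^T\Gamma b\ge(1-\kappa)^2d^2/M(p).$$
Also, (1) gives $b^T\Phi'\Sigma_0\Phi'^Tb\ge\kappa^2/\|b\|_p^2\ge\kappa^2\min_jp_j$. Add these two bounds and minimize over $\kappa$. ∎

**Theorem 5 (Equilibrium schemes are never efficient).** *Let $K\subset\mathcal M$ be compact, with nonempty interior in $\mathcal M$. There is $c=c(A,K)>0$ such that every consistent scheme with $s$ species and $M(p)\le M$ on $K$ satisfies*
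$$\max_{p\in K}\mathcal E(p)\ge\frac{c\,4^{-(n-1)s}}{1+M}.$$

*Proof.* Since the columns are distinct, some $\theta\in\operatorname{row}A$ has distinct entries. The set $K$ contains a curve with $p_j(t)$ proportional to $p_j(0)e^{\theta_jt}$, for $0\le t\le t_0$, where $0<t_0\le1$.

Take $(n-1)2^s+1$ equally spaced values of $t$, with spacing $\delta=t_0/((n-1)2^s)$. Let $d$ be the largest distance of the corresponding points from the union of the hyperplanes in Lemma 4. By pigeonhole, some $n$ of these points, at $t_1,\dots,t_n$, lie within $d$ of the same hyperplane. Let $\gamma$ be its unit normal.

The function $F(t)=\sum_j\gamma_jp_j(0)e^{\theta_jt}$ is $O(d)$ at $t_1,\dots,t_n$. So its divided differences $F[t_1,\dots,t_k]$, for $k\le n$, are all $O(d\,\delta^{-(n-1)})$.

On the other hand, a nonzero exponential sum with $n$ distinct exponents has at most $n-1$ real zeros, counted with multiplicity. So these $n$ divided differences never vanish together, even when nodes coincide. They are continuous in $(\gamma,t_1,\dots,t_n)$, which ranges over a compact set. The largest of their absolute values is therefore bounded below by a positive constant.

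Hence $d\ge c'\,2^{-(n-1)s}$ for some $c'=c'(A,K)>0$, and Lemma 4 finishes the proof. ∎

We turn to the construction. By Theorem 3 it suffices to write $\hat p$ exactly as a vector of units plus a combination of gates with very small values.

Choose a matrix $A'$ whose rows are a maximal independent set of rows of $A$, and an integer basis $B$ of $\ker A$. Define $n$ polynomials by
$$G(u,q)=\big(A'(q-u),\ (q^{b^+}-q^{b^-})_{b\in B}\big).$$
Then $G(u,\hat p(u))=0$. The Jacobian $G'(q)$ with respect to $q$ does not depend on $u$. It is invertible at every $p\in\mathcal M$, because a vector in its kernel lies in $\ker A$ and is $\|\cdot\|_p$-orthogonal to $\ker A$.

**Lemma 6.** *Let $K\subset\operatorname{ri}\Delta$ be compact. For every integer $t\ge1$ there is a rectifier circuit with $O(t)$ units, among them $q_1,\dots,q_n$, such that:*

1. *At nominal values, $|q-\hat p(u)|=O(2^{-t})$ for $u\in K$.*
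2. *Identically in $(u,r)$, each component of $G(u,q)$ is a sum of $O(t)$ terms $c\mu$. Here $c=O(1)$ is rational and $\mu$ is a monomial of degree $O(1)$ in the sources. At nominal values, $c^2\mu=O(2^{-t})$ for $u\in K$.*

*The bound $T$ and all implied constants depend only on $A$ and $K$.*

*Proof.* **Squaring.** Let $y_0$ be an affine form with nominal values in $[-1,1]$. For $i=0,\dots,t-1$, add a unit with form $y_i$, so that $y_i=r_i^+-r_i^-$, and put $y_{i+1}=2(r_i^++r_i^-)-1$. Then
$$y_i^2=\tfrac14y_{i+1}^2+\tfrac14(2y_{i+1}+1)-4r_i^+r_i^-.$$
Telescoping gives an identity that holds for all values of the units:
$$y_0^2=\sum_{i<t}4^{-i-1}(2y_{i+1}+1)-\sum_{i<t}4^{1-i}r_i^+r_i^-+4^{-t}y_t^2. \tag{8}$$
The first sum is affine. At nominal values every $y_i$ lies in $[-1,1]$ and the second sum vanishes, so the first sum approximates $y_0^2$ within $4^{-t}$. By scaling and polarization, any fixed rational polynomial on a fixed box can be approximated within $O(4^{-t})$ using $O(t)$ units, with nominal values bounded independently of $t$.

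**Part 1.** We use Ulm's division-free version of Newton's method [15]. It acts on a vector $q$ and a matrix $Z$ by the polynomial map
$$\bar q=q-ZG(u,q),\qquad\bar Z=2Z-ZG'(\bar q)Z.$$
The point $w(u)=(\hat p(u),G'(\hat p(u))^{-1})$ is fixed, and the derivative of the map vanishes there. Fix a rational box containing $w(K)$. For $u\in K$, one step from a point of this box turns a sup-norm error $\delta$ into at most $C\delta^2$, for some $C\ge1$.

By the Weierstrass theorem and (8), a fixed circuit approximates $w$ on $K$ within $1/(4C)$. Evaluate step $i\ge1$ within $2^{-2^i}/(4C)$, which takes $O(2^i)$ units. Clamp the starting point and every iterate to the box, using two units per coordinate. Clamping does not increase the error, and it keeps nominal values bounded on all of $\Delta$.

By induction, the error after step $i$ is at most $2^{-2^i}/(2C)$. Stop as soon as $2^i\ge t$, and pass each coordinate of $q$ through one more unit. The total number of units is $O(t)$.

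**Part 2.** For a monomial $q_{j_1}\cdots q_{j_d}$ of $G$, put $w_1=q_{j_1}$. Let $w_k$ be the affine approximation to $w_{k-1}q_{j_k}$ obtained from (8) by scaling and polarization. Then
$$q_{j_1}\cdots q_{j_d}=w_d+\sum_{k=2}^d(w_{k-1}q_{j_k}-w_k)\,q_{j_{k+1}}\cdots q_{j_d}.$$
By (8), the sum expands into $O(t)$ terms $c\mu$ of bounded degree and with bounded coefficients. Each term either contains a factor $r_i^+r_i^-$ or has $c=O(4^{-t})$. So these terms are as required.

Each component of $G$ is thus a sum of such terms and one affine form $f$. At nominal values on $K$, the terms total $O(4^{-t})$, and $G=O(2^{-t})$ by Part 1. Hence $f=O(2^{-t})$. One more unit writes $f=r^+-r^-$, and these two terms are as required too. ∎

**Theorem 7 (Exact maximum likelihood with exponentially small noise).** *Let $K\subset\operatorname{ri}\Delta$ be compact. There is $C=C(A,K)$ such that for every integer $m\ge1$ some detailed balanced scheme with rational $L$ has the following properties.*

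1. *It has at most $Cm$ species and at most $Cm$ reactions, and $R$ reads off $n$ of the species.*
2. *$\Phi(u)=\hat p(u)$ and $M(u)\le1+2^{-m}$ for all $u\in\operatorname{ri}\Delta$.*
3. *$\operatorname{tr}\Gamma(u)\le2^{-m}$ for all $u\in K$.*

*In particular, $\mathcal E\le2^{-m}$ on $K\cap\mathcal M$.*

*Proof.* It suffices to treat large $m$. We use the circuit of Lemma 6, with $t$ chosen below.

Let $J(p,q)=\int_0^1G'(p+\tau(q-p))\,d\tau$, a matrix of rational polynomials. When $p=\hat p(u)$ we have $G(u,q)=J(p,q)(q-p)$. Choose a rational $a>0$ so small that
$$E(p,q)=1-a(\det J)^2$$
takes values in $[\frac12,1]$ on $[0,1]^n\times[0,T]^n$. Put $Q=a(\det J)\operatorname{adj}J$. Then $(1-E)(q-p)=QG$, so for every $k\geq1$,
$$p=q+E^k(p-q)-(1+E+\dots+E^{k-1})\,Q(p,q)\,G(u,q). \tag{9}$$
This holds for all $u\in\operatorname{ri}\Delta$ and all $q$, with $p=\hat p(u)$.

Since $J(p,p)=G'(p)$ is invertible on $\mathcal M$, there is a rational $\lambda\in(0,1)$ such that $E(\hat p(u),q)\le\lambda^2$ whenever $u\in K$ and $q$ is within a fixed small distance of $\hat p(u)$. None of $a$, $Q$, $\lambda$ depends on $t$.

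Let $k\ge2$ be the least power of two with $\lambda^k\le2^{-3m}$. Let $t$ be the least integer with $2^{-t}\le\lambda^{3k}$. Both are $\Theta(m)$.

The polynomial $e_1=\lambda E$ maps the unit cube in the variables $(p,q/T)$ into $(0,1)$, so it is a gate of fixed arity. For indices that are powers of two up to $k$, define further gates by
$$e_{2i}=e_i^2,\qquad g_2=\frac{\lambda+e_1}2,\qquad g_{2i}=g_i\,\frac{\lambda^i+e_i}2\quad(i\ge2).$$
Then $e_k=\lambda^kE^k$ and $g_k=k^{-1}\lambda^{k-1}(1+E+\dots+E^{k-1})$.

Expand each component of $QG$ using Lemma 6. Equation (9) becomes
$$p_j=q_j+\lambda^{-k}[e_kp_j]-T\lambda^{-k}[e_kq_j/T]-k\lambda^{1-k}\sum c\,[g_k\mu], \tag{10}$$
where each bracket is a product gate. The sum has $O(t)$ terms. Each $\mu$ is now a monomial of bounded degree in the sources and the $p_i$, and still $c^2\mu=O(2^{-t})$ at nominal values on $K$.

Identity (10) has the form (3). The gate circuit has $O(m)$ gates, bounded arity, and depth $O(\log m)$, so $W^D=2^{O(\log^2m)}$. Apply Theorem 3 with $\varepsilon=2^{-m}/(n+2)$. Choose $\eta$ so small that, for $u\in K$, the bounds $E\le\lambda^2$ and $c^2\mu=O(2^{-t})$ persist within $\eta$ of the nominal values. Properties 1 and 2 follow.

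For $u\in K$ we have $e_k\le\lambda^{3k}$, and hence
$$\sum_v|c_{jv}|\sqrt v=O(\lambda^{-k}\lambda^{3k/2})+O(tk\lambda^{-k}2^{-t/2})=O(m^2\lambda^{k/2}).$$
Therefore $\operatorname{tr}\Gamma(u)\le2^{m+O(\log^2m)}\,2^{-3m}$, which is at most $2^{-m}$ for large $m$. Finally, $\hat p$ is constant along $\ker A$, so $\mathcal E=\operatorname{tr}\Gamma$ on $\mathcal M$. ∎

Theorems 5 and 7 together give the following.

**Corollary 8.** *Fix $M>1$ and a compact $K\subset\mathcal M$ with nonempty interior in $\mathcal M$. Among consistent schemes with at most $s$ species and at most $M$ molecules per observation on $K$, the infimum of $\max_K\mathcal E$ is $2^{-\Theta(s)}$ as $s\to\infty$. The same holds if the schemes must be detailed balanced and satisfy $\Phi=\hat p$ on $\operatorname{ri}\Delta$.*

## 5 Related Work and Conclusions

The closest earlier work is the scheme of Gopalkrishnan [5]. Henriksson et al. [9] extend it to arbitrary spanning sets of $\ker A$ and correct its global convergence argument by using Markov bases. Changing the spanning set does not change $H$, so these networks all have the same excess risk. Our proofs concern stationary laws and use no global convergence theorem.

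Virinchi, Behera and Gopalkrishnan [16] and Poole et al. [13] use equilibrium fluctuations as a resource for sampling. Anderson and Moon [2] carry out arithmetic on the means of stochastic networks. In our setting the fluctuations are an error to be minimized.

Govern and ten Wolde [6] and Lang et al. [12] study how molecules, time and dissipation limit the sensing of a ligand concentration. The obstruction in Theorem 5 has a different origin, namely the curvature of the statistical model. Elementary vectors were used by de Greef et al. [7] to bound deterministic sensitivities of detailed balanced networks. We know of no earlier bound, in either direction, that relates statistical efficiency at equilibrium to the number of species.

The construction borrows several ideas. Approximation by repeated folding is due to Ben-Tal and Nemirovski [3] and, for the square, Yarotsky [17]. Identity (8) keeps the terms that make their approximation exact when the folds are soft. Our gates are finite Bernoulli factories [11]. The variables $Y$ are the conditionally independent copies of Zhang and Yeung [18]. Pinning a circuit with a geometrically weighted objective is a standard device in linear programming.

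The lower bound depends on complex balance. For an integer $k\ge2$ and each $b\in B$, take the irreversible reactions $kb^+\to kb^+-b$ and $kb^-\to kb^-+b$, with rate $1$, on the original $n$ species. Every $p\in\mathcal M$ is a steady state. Put $S=\sum_bp^{kb^+}bb^T$. The Jacobian at $p$ is $-kS\operatorname{diag}(p)^{-1}$ and the diffusion matrix is $2S$, so the covariance in the linear noise approximation is $\Sigma_0/k$. In that approximation, a driven system becomes arbitrarily quiet with no additional species or molecules.

Our results have three limitations.

- They concern one snapshot. A reader that averages over time has a resource we have not counted.
- They take $N\to\infty$ for a fixed network. We do not bound the sample size at which the limit becomes accurate, or the time needed to equilibrate.
- The construction uses reactions of high molecularity. Whether bimolecular equilibrium schemes can achieve excess risk $2^{-\Omega(s)}$ remains open.
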